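\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{Bijective Polynomial Parametrization of \\ Positive Definite Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the positive definite forms of any even degree, in any number of variables, are the image of an open orthant under a bijective polynomial map. The same holds for the interior of every proper semialgebraic cone with a unipotent automorphism other than the identity. The proof has two steps. First, every semialgebraic convex body is the image of a convex polytope under a Nash (analytic and algebraic) map which is a diffeomorphism between the interiors. This gives surjective, almost injective Nash parametrizations of the copositive matrices of every size and the copositive forms of every degree. Second, the product of an open convex semialgebraic set with a line has a bijective rational parametrization, although the set itself may have none. Our polynomial bijections do not reach the boundary, and we give no bound on their degrees.
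\end{abstract}

\section{Introduction}

A positive definite matrix has exactly one Cholesky factor. So one polynomial formula, with independent parameters, lists every positive definite quadratic form exactly once. In higher degree the natural substitute is a sum of squares, and it fails twice. Such a representation is not unique, and by Hilbert's theorem \cite{Hilbert} it need not exist. We will show that a polynomial formula listing each form once exists anyway.

\begin{definition}[The Cones]
A cone is \emph{proper} if it is closed, convex, has nonempty interior and contains no line. Let $\mathcal{P}_{n,2d}$ be the cone of forms of degree $2d$ which are non-negative on $\R^n$. A form is \emph{copositive} if it is non-negative on $\R^n_{\geq 0}$, and $\mathcal{CF}_n$ is the cone of copositive quadratic forms.
\end{definition}

These cones of forms are proper and semialgebraic. The interior of $\mathcal{P}_{n,2d}$ consists of the positive definite forms.

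\begin{definition}[The Maps]
A map is \emph{Nash} on a set if it is real analytic and semialgebraic on a neighborhood of the set. It is \emph{regular} on the set if it is rational with a denominator that has no zero there.
\end{definition}

Hong and Nance \cite{HN1} asked for parametrizations which have a simple domain, are not piecewise, and are surjective and injective outside a null set. They call these \emph{almost bijective}. They found a rational one for $\mathcal{CF}_3$, and in \cite{HN2} a polynomial one for monic copositive polynomials in one variable. As next steps they proposed larger matrices and forms of higher degree. We consider two versions of their problem.

\begin{problem}\label{prob}
Let $K \subset \R^N$ be a proper semialgebraic cone.
\begin{enumerate}
\item Find a single Nash map from a convex polyhedron onto $K$ which is injective on the interior.
\item Find a polynomial bijection from $\R^N_{>0}$ onto $\inte K$.
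\end{enumerate}
\end{problem}

Theorem \ref{thm:nash} solves the first part for every $K$, in particular for all cones of copositive forms. Theorem \ref{thm:line} gives a regular diffeomorphism from an open orthant onto $U \times \R$, for every nonempty open convex semialgebraic set $U$. Theorem \ref{thm:main} then solves the second part whenever $K$ has a unipotent linear automorphism other than the identity. This covers every $\mathcal{P}_{n,2d}$. It does not cover $\mathcal{CF}_n$.

Earlier general results give up one of our requirements. Cylindrical decompositions and triangulations \cite{BCR} are injective but piecewise. The theory of polynomial images of Euclidean spaces and balls \cite{FGU,FU} uses one formula but does not ask for injectivity. The closest result to Theorem \ref{thm:nash} is that of Carbone and Fernando \cite{CF}: a compact semialgebraic set connected by analytic paths is a Nash image of a closed ball, again without injectivity. Nash diffeomorphisms between open sets \cite{Shiota} need not extend analytically to the boundary. Semidefinite descriptions are unavailable for $\mathcal{P}_{n,2d}$ outside Hilbert's cases \cite{Scheiderer} and for $\mathcal{CF}_n$ when $n \geq 5$ \cite{BKT}.

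Several of our tools are borrowed. Controlling an algebraic function by extending it to a complex neighborhood of a cell is the idea behind the complex cells of Binyamini and Novikov \cite{BN}, and it goes back to the Abhyankar--Jung theorem \cite{PR}. We also use Guillemin's coordinates on a polytope \cite{Guillemin} and the Artin--Mazur description of Nash functions \cite{AM}.

By the \L{}ojasiewicz inequalities we mean the following two facts \cite[Section 2.6]{BCR}. A semialgebraic function of one variable grows at most like a power at $0$ and at $\infty$. If $f,g$ are continuous semialgebraic functions on a compact set and $g$ vanishes wherever $f$ does, then $|g| \leq C|f|^\delta$ for some $\delta>0$. The constant $C$ may change from line to line.

\section{Visualizing the Obstruction}

We begin with a small example which shows that some hypothesis is needed for rational maps.

\begin{lemma}\label{lem:fermat}
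No regular map on the interior $D$ of a convex polygon, bounded or not, is a homeomorphism onto $U=\{u_1^4+u_2^4<1\}$.
\end{lemma}

\begin{proof}
Suppose there is one. Blowing up points of $\mathbb{P}^2(\C)$ turns it into a morphism from a projective surface to $\mathbb{P}^2(\C)$. By compactness, each point of $\partial U$ is the image of a point lying over an edge line of $D$ or over the line at infinity. These points lie on finitely many rational curves. So a rational curve maps onto the Fermat quartic. This is impossible, since the quartic has genus 3.
\end{proof}

The trouble is that the edges of the domain have to trace out the boundary of the target. To see how a factor $\R$ changes this, consider the bijection
\[
\R_{>0}\times\R \to \R_{>0}\times \R, \qquad (p,z)\mapsto \left(p+z^2,\ z/p\right).
\]
The level sets of the first coordinate are arcs around the origin, and $z/p$ runs through $\R$ along each arc. The whole boundary line of the target comes from the single point $p=z=0$.

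In more variables we can take $z=0$ to be an algebraic hypersurface of our choice. The first coordinate then has to be exact only along that hypersurface, and a Nash map becomes rational on a suitable hypersurface. For this to work, the Nash map must be analytic up to the boundary of a polytope. We construct such a map in the next three sections.

\section{Compactifying the Orthant}

For $y\in\R^N_{>0}$ we write $ye^w=(y_je^{w_j})_j$, $s^\rho=(s^{\rho_j})_j$, and $\partial_j=y_j\,\partial/\partial y_j$.

\begin{definition}
Let $\A$ be the ring of Nash functions on $\R^N_{>0}$ which extend holomorphically to a sector $\{|\arg y_j|<\theta \text{ for all } j\}$ for some $\theta>0$. An element of $\A$ is \emph{steady} if it is zero or a unit of $\A$.
\end{definition}

Equivalently, a Nash function $\phi$ is in $\A$ if $w\mapsto\phi(ye^w)$ extends to a complex polydisc whose radius does not depend on $y\in\R^N_{>0}$. Below, ``small $w$'' means complex $w$ in such a fixed polydisc. The ring $\A$ is closed under the $\partial_j$. Since sectors are simply connected, rational powers of positive units are units.

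\begin{definition}
A \emph{model} is a simple $N$-dimensional polytope $P=\{\ell_1,\dots,\ell_r\geq0\}\subset\R^N$ with rational vertices, where there is one affine function $\ell_i$ for each facet and its gradient $\rho^i$ lies in $\Z^N$. We put $\omega=\ell_1\cdots\ell_r$.
\end{definition}

\begin{lemma}\label{lem:model}
Let $P$ be a model.
\begin{enumerate}
\item The equation $\log y=\sum_i\rho^i\log\ell_i(p)$ defines a Nash diffeomorphism between $\inte P$ and $\R^N_{>0}$. We use it to identify the two sets.
\item The vector fields $\partial_j$ are analytic on $P$ and tangent to its facets. Every Nash function on $P$ belongs to $\A$.
\item Let $\rho\in\Z^N$, and let $E$ be the face on which $\rho$ is minimal. As $s\downarrow0$, the point $s^\rho y$ converges to a point $\pi_E(y)\in E$ depending only on $E$ and $y$. The image of $\pi_E$ is dense in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
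The function $H=\sum_i(\ell_i\log\ell_i-\ell_i)$ is continuous and strictly convex on $P$, and its slope from the boundary into the interior is $-\infty$. So $H-\langle\log y,\cdot\rangle$ has a unique minimizer. It is interior, and it is the unique solution of $\nabla H=\log y$, which is the stated equation. The Hessian $M=\sum_i\rho^i(\rho^i)^\intercal/\ell_i$ is positive definite. This proves (1).

The $\partial_j$ are the columns of $M^{-1}$. By the Cauchy--Binet formula, $\omega\operatorname{adj}M$ is polynomial and
\[
\omega\det M=\sum_{|I|=N}\det(\rho^i:i\in I)^2\prod_{i\notin I}\ell_i .
\]
This is positive on $P$ because $P$ is simple. So the $\partial_j$ are analytic on $P$. Their flows $y\mapsto ye^w$ preserve $\inte P$ for all real $w$, so they are tangent to the facets. By compactness the flow $(p,w)\mapsto pe^w$ is holomorphic for $p$ near $P$ and small $w$. This proves (2).

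The point $s^\rho y$ minimizes $H-\langle\log y,\cdot\rangle+|\log s|\langle\rho,\cdot\rangle$. It therefore converges to the minimizer of $H-\langle\log y,\cdot\rangle$ on $E$. Every point in the relative interior of $E$ is such a minimizer for some $y$.
\end{proof}

The converse of (2) is what makes the ring $\A$ useful.

\begin{lemma}\label{lem:extend}
For any finitely many $\phi\in\A$ there are a model $P$ and an integer $a$ such that each $\omega^a\phi$ is Nash on $P$. Those $\phi$ which are bounded on $\R^N_{>0}$ are then Nash on $P$.
\end{lemma}

\begin{proof}
Each $\phi$ is a root of an irreducible polynomial in $\R[y][T]$. Let $\Delta\in\R[y]$ be the product of their leading coefficients and discriminants, and let $q$ be the factorial of their largest degree in $T$. Add a cube to the Newton polytope of $\Delta$, and move the facets in parallel by small generic rational amounts. This gives a simple polytope $P$ whose normal fan refines that of the Newton polytope. Scale the $\ell_i$ so that $\rho^i\in q\Z^N$.

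Fix $p_0\in \partial P$, and suppose that exactly $\ell_1,\dots,\ell_k$ vanish there. Complete $b^i=\rho^i/q$, $i\leq k$, to a basis $b^1,\dots,b^N$ of $\mathbb{Q}^N$ consisting of integer vectors. Define $v$ by $\log y=q\sum_i b^i\log v_i$. Near $p_0$ the functions $v_i/\ell_i$ for $i\leq k$, and $v_i$ for $i>k$, are positive and analytic. Write $v=(v',v'')$ accordingly, so that $v(p_0)=(0,v_0'')$.

The vectors $b^1,\dots,b^k$ are minimal at a common vertex of the Newton polytope. Hence $\Delta$ is a Laurent monomial in $v'$ times a function $\Delta_1$ which is polynomial in $v'$ and Laurent polynomial in $v''$, with $\Delta_1(0,\cdot)\not\equiv0$. Choose a small $e\in\C^{N-k}$ with $\Delta_1(0,v_0''+\zeta e)\neq0$ for $|\zeta|=1$. The function
\[
\chi(v,\zeta)=\phi(v',v''+\zeta e)
\]
is holomorphic for $v'$ in a sector, $v''$ near $v_0''$, and $|\zeta|<2$.

Now let each of $v_1,\dots,v_k$ range over a small punctured disc, $v''$ over a small ball around $v_0''$, and $\zeta$ over a thin annulus around $|\zeta|=1$. On this set $\Delta\neq0$, so $\chi$ continues along every path. The loop in $\zeta$ fixes $\chi$. The loop in $v_i$ is the $q$th power of a loop in $y$ avoiding $\Delta=0$, so it fixes $\chi$ too. Thus $\chi$ is single valued. Its equation shows that $(v_1\cdots v_k)^a\chi$ is bounded for large $a$, so this function extends across the punctures. Its mean over $|\zeta|=1$ is holomorphic near $(0,v_0'')$, and equals $(v_1\cdots v_k)^a\phi(v)$ on the sector.

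By compactness one $a$ works at every $p_0$. The local extensions of $\omega^a\phi$ agree by the identity theorem, and they are algebraic. If $\phi$ is bounded and $a>0$, then $\omega^a\phi$ vanishes on all facets and is divisible by $\omega$. So we can lower $a$ to 0.
\end{proof}

For $\rho\in\Z^N$ we write $\phi_\rho(y)=\lim_{s\downarrow0}\phi(s^\rho y)$ when the limit exists.

\begin{lemma}\label{lem:steady}
Let $\phi\in\A$.
\begin{enumerate}
\item The function $\phi$ is steady if and only if, for some $C$, all $y\in\R^N_{>0}$ and all small $w$,
\begin{equation}\label{eq:harnack}
|\phi(ye^w)-\phi(y)|\leq C|w|\,|\phi(y)|.
\end{equation}
\item A sum of positive units is a unit. If the ratio of $\phi$ to a unit lies between two positive constants, then $\phi$ is a unit.
\item If $\phi$ is bounded, then the $\phi_\rho$ exist and form a finite subset of $\A$. They are steady if $\phi$ is.
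\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi$ is a unit, apply Lemma \ref{lem:extend} to $\phi$ and $1/\phi$. By unique factorization of analytic germs, $\phi$ is locally on $P$ a Laurent monomial in the $\ell_i$ times a nonvanishing analytic function. Since $\partial_j$ is tangent to the facets, $\partial_j\phi/\phi$ is analytic on $P$. Integrating along the flow gives \eqref{eq:harnack}. Conversely, assume \eqref{eq:harnack}. If $\phi$ has a real zero, then it vanishes identically. Otherwise it has no zero on a thin sector.

Inequality \eqref{eq:harnack} is preserved by sums of positive functions. A ratio as in (2) is Nash and positive on some model, so its inverse is in $\A$. For (3), take a model on which $\phi$ is Nash. Then $\phi_\rho(ye^w)=\phi(\pi_E(y)e^w)$, there are finitely many faces $E$, and \eqref{eq:harnack} extends from $\inte P$ to $P$ by continuity.
\end{proof}

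\section{Resolving Singularities of the Boundary}

The boundary we want to parametrize will be the graph of a continuous semialgebraic function $f$ on $\R^m$. We first reduce the steadiness of $f$ along a map to the steadiness of some polynomials.

\begin{lemma}\label{lem:roots}
Let $f:\R^m\to\R$ be continuous and semialgebraic. There is a finite set $\mathcal{Q}$ of real polynomials with the following property. If $\gamma\in\A^m$ and $q(\gamma)$ is steady for all $q\in\mathcal{Q}$, then $f(\gamma)$ is a steady element of $\A$.
\end{lemma}

\begin{proof}
Describe the graph of $f$ by sign conditions on polynomials $p_i(x,T)$. For each $x$, the number $f(x)$ is a root of some nonzero $p_i(x,\cdot)$, since otherwise the graph would contain a vertical segment. For each product of a subfamily of the $p_i(x,\cdot)$, record whether it is zero, its degree, its number of distinct complex roots, and whether 0 is a root. These data partition $\C^m$ into finitely many constructible sets defined over $\R$. Let $\mathcal{Q}$ consist of polynomials defining them.

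If all $q(\gamma)$ are steady, the data are constant along $\gamma$ on a sector. Multiply together the nonzero $p_i(\gamma,\cdot)$. The distinct roots of this product are holomorphic functions on the sector which never meet, and each is either zero or nowhere zero. By continuity $f(\gamma)$ is one of them.
\end{proof}

We cannot expect a single diffeomorphism $\gamma$ onto $\R^m$ to make $f(\gamma)$ analytic. Instead we use a family of diffeomorphisms, indexed by $y_0>0$, which breaks into several pieces as $y_0\to0$. For example, the finite limits of $x=y_0(y_1-1/y_1)$ as $y_0\to 0$ are $y_0y_1$, $-y_0/y_1$ and $0$, and $|x|$ is steady on each of them.

From now on the variables are $y_0,\dots,y_m$, so $N=m+1$. We put $t=y_0/(1+y_0)$, which is a bounded unit.

\begin{definition}
A \emph{sweep} of $\R^m$ consists of $x\in\A^m$ and a proper Nash function $W:\R^m\to[1,\infty)$ such that
\begin{enumerate}
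\item the map $(y_0,x):\R^{m+1}_{>0}\to\R_{>0}\times\R^m$ is a diffeomorphism,
\item the function $W(x)$ is a unit of $\A$,
\item each $V\log y_j$ is a bounded element of $\A$, where $V$ is the vector field $y_0\,\partial/\partial y_0$ taken with $x$ held fixed.
\end{enumerate}
A vector $\rho\in\Z^{m+1}$ is \emph{visible} if $\rho_0>0$ and $(1/W(x))_\rho\neq0$. The sweep \emph{resolves} $f$ if $f(x_\rho)$ is steady for every visible $\rho$.
\end{definition}

Here $x_\rho$ makes sense. By \L{}ojasiewicz, $x/W(x)^a$ is bounded for some $a$. So for visible $\rho$, Lemma \ref{lem:steady} shows that $x_\rho$ exists in $\A^m$ and that $W(x_\rho)$ is a unit.

The next lemma glues the pieces $f(x_\rho)$ into one function.

\begin{lemma}\label{lem:smooth}
Let a sweep resolve the continuous semialgebraic function $f$. Choose an integer $k$ such that $f/W^k$ tends to 0 at infinity, and put $g=f(x)/W(x)^k$. Then $g$ has a \emph{smoothing}, by which we mean a bounded $F\in\A$ with $F-g\to0$ uniformly as $y_0\to0$. For every smoothing there are $C$ and a rational $\delta>0$ such that, for all $y$ and small $w$,
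\begin{equation}\label{eq:smooth}
|F-g|\leq Ct^\delta,\qquad |VF|\leq Ct^\delta,\qquad |F(ye^w)-F(y)|\leq C|w|\left(|F(y)|+t^\delta\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_0>0$. Then $g_\rho=f(x_\rho)/W(x_\rho)^k$ if $\rho$ is visible, and $g_\rho=0$ otherwise. So these $g_\rho$ are bounded, steady and finite in number. Choose a model $P$ on which they are Nash, together with $t$, $1/W(x)$, $x/W(x)^a$ and the $V\log y_j$. Then $x$ extends continuously to a map $P\to\R^m\cup\{\infty\}$, so $g$ extends continuously to $P$.

The set $Z=\{t=0\}\subset P$ is the union of the facets whose normals have $\rho^i_0>0$. Call them $D_1,\dots,D_s$. If $D$ is one of them and $\rho$ is its normal, then
\[
g(\pi_D(y))=g_\rho(y)=(g_\rho)_\rho(y)=g_\rho(\pi_D(y)).
\]
Hence $g$ agrees on $D$ with the Nash function $g_\rho$.

Each facet $D=P\cap\{\ell=0\}$ is a polynomial retract of $P$. To see this, let $b$ be in its relative interior and let $\bar p$ be the orthogonal projection of $p$ onto $\{\ell=0\}$. For large $C$ we have $\bar p-b\in(1+C\ell(p))(D-b)$ at the vertices of $P$, and hence on $P$. So
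\[
p\mapsto b+\left(1-\ell(p)/\max\nolimits_P\ell\right)^c(\bar p-b)
\]
is a retraction for a large integer $c$. Let $r_j$ be such a retraction onto $D_j$.

Start with $F_0=0$, and suppose $F_{j-1}$ is Nash on $P$ and equals $g$ on $D_1,\dots,D_{j-1}$. Since $P$ is simple, the nonempty sets $D_i\cap D_j$ with $i<j$ are distinct facets of $D_j$. So $\phi=(g-F_{j-1})/(\ell_1\cdots\ell_{j-1})$ is Nash on $D_j$. Put $F_j=F_{j-1}+\ell_1\cdots\ell_{j-1}\cdot(\phi\circ r_j)$. In the end $F_s=g$ on $Z$, so $F_s$ is a smoothing.

Now let $F$ be any smoothing, and choose the model so that $F$ is Nash on it too. Then $F=g$ on $Z$. By \L{}ojasiewicz, both $|F-g|$ and $\dist(\cdot,Z)$ are at most $Ct^\delta$. The field $V=\sum_j(V\log y_j)\partial_j$ is analytic on $P$ and tangent to the facets. Its flow preserves $Z$ and $g$. Hence $VF=0$ on $Z$, which gives the second estimate.

For the third, put $\Gamma(p,w)=F(pe^w)-F(p)$. The $g_\rho$ are steady, so $|\Gamma(p',w)|\leq C|w||F(p')|$ on the images of the maps $\pi_{D_j}$, and by density for all $p'\in Z$. Since $\Gamma$ is analytic and vanishes for $w=0$, we also have $|\Gamma(p,w)-\Gamma(p',w)|\leq C|w||p-p'|$. Take $p'\in Z$ nearest to $p$, and use $|F(p')|\leq|F(p)|+C|p-p'|$.
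\end{proof}

We now build sweeps one coordinate at a time. The new coordinate will slow down near the real part of each root of the relevant polynomials.

\begin{lemma}\label{lem:sweep}
Any finitely many continuous semialgebraic functions on $\R^m$ are resolved by one sweep.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ take $W=1$. Let $m\geq1$. By Lemma \ref{lem:roots} it suffices to resolve a finite set $\mathcal{Q}$ of nonzero polynomials. After a linear change of coordinates and scaling, they are all monic in $x_m$. We add $x_m$ to $\mathcal{Q}$ and write $x=(x',x_m)$.

Consider the complex roots in $x_m$ of the product of $\mathcal{Q}$, with multiplicity. Let $\xi_1\leq\dots\leq\xi_l$ be their real parts and let $\nu_1\leq\dots\leq\nu_l$ be their imaginary parts, sorted separately. These are continuous semialgebraic functions of $x'$. By induction there is a sweep $(x',W')$, in the variables $y_0,\dots,y_{m-1}$, which resolves all $\xi_i$, $\xi_i-\xi_j$ and $\nu_i$.

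Fix a large $k$, and let $\Xi_i$ be a smoothing of $\xi_i(x')/W'(x')^k$. Then $\Xi_i-\Xi_j$ is a smoothing of the corresponding difference. Choose one $\delta$ for which \eqref{eq:smooth} holds for all of these, and put $h=t^\delta$. Define $z$ by
\begin{equation}\label{eq:z}
\log y_m=\sum_{i=1}^l\arcsinh\frac{z-\Xi_i}{h}.
\end{equation}
The right side increases from $-\infty$ to $\infty$ with derivative $\sum_i1/R_i$, where $R_i=\sqrt{(z-\Xi_i)^2+h^2}$. Its exponential is algebraic. So $z$ is a Nash function of $y$. We put
\[
x_m=W'(x')^kz,\qquad W(x)=W'(x')\left(1+\frac{x_m^2}{W'(x')^{2k}}\right)=W'(x')(1+z^2).
\]
Then $W$ is proper and $(y_0,x)$ is a diffeomorphism.

\emph{Step 1: $z\in\A$, and each $R_i$ is a unit.} Fix a real point $y$, and let $j$ minimize $R_j(y)$. In \eqref{eq:z}, replace $y$ by $ye^w$ and replace $z$ by
\[
z(y)+\Xi_j(ye^w)-\Xi_j(y)+R_j(y)\zeta .
\]
At $y$ we have $|\Xi_i-\Xi_j|\leq2R_i$ and $h\leq R_i$. So by \eqref{eq:smooth}, the quantity $z-\Xi_i$ changes by $O(|w|+|\zeta|)R_i$. Also $h$ changes by a factor $1+O(|w|)$. Thus $b_i=(z-\Xi_i)/h$ changes by $O(|w|+|\zeta|)\sqrt{1+b_i^2}$. All constants are independent of $y$.

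On the disc of radius $\frac12\sqrt{1+b^2}$ around a real number $b$, the function $\arcsinh$ is holomorphic, with derivative at most $2/\sqrt{1+b^2}$ in modulus. So \eqref{eq:z} becomes $\Lambda(w,\zeta)=0$, where $\Lambda$ is holomorphic and uniformly bounded on a fixed polydisc. Moreover $\Lambda(0,0)=0$ and
\[
\frac{\partial\Lambda}{\partial\zeta}(0,0)=\sum_i\frac{R_j}{R_i}\geq1.
\]
The implicit function theorem, with Cauchy's estimates, gives a holomorphic solution $\zeta=O(|w|)$ on a polydisc independent of $y$. Hence $z\in\A$, and $R_i^2$ satisfies \eqref{eq:harnack}.

\emph{Step 2: $(x,W)$ is a sweep.} Since $\Xi_1$ and $h$ are bounded, the ratio of $1+z^2$ to the unit $1+R_1^2$ lies between positive constants. So $W(x)$ is a unit. On functions of $y_0,\dots,y_{m-1}$ the field $V$ acts as in the previous sweep, and $Vz=0$. Therefore
\[
V\log y_m=-\sum_i\frac{V\Xi_i+\delta(1-t)(z-\Xi_i)}{R_i}.
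\]
This lies in $\A$. It is bounded because $|V\Xi_i|\leq Ch\leq CR_i$.

\emph{Step 3: the sweep resolves $\mathcal{Q}$.} Let $\rho$ be visible. Since $W\geq W'$, its first $m$ entries form a visible vector for the previous sweep. Put $\alpha_i=(x_m)_\rho-\xi_i(x'_\rho)$ and $\beta_i=\nu_i(x'_\rho)$, which lie in $\A$. The $\beta_i$ are steady. The bounded unit $R_i^2/W(x)$ has the steady limit
\[
\frac{\alpha_i^2}{W'(x'_\rho)^{2k}\,W(x_\rho)},
\]
so the $\alpha_i$ are steady too. As $\alpha_i$ and $\beta_j$ are real on the orthant, each $\alpha_i-\sqrt{-1}\,\beta_j$ satisfies \eqref{eq:harnack}.

Let $q\in\mathcal{Q}$. At each real $y$, the value of $q(x_\rho)$ is a product of at most $l$ such factors. There are finitely many such products, so one of them agrees with $q(x_\rho)$ on an open set, and hence everywhere. Thus $q(x_\rho)$ satisfies \eqref{eq:harnack}.
\end{proof}

\section{Projecting to Parametrize a Convex Body}

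Viewed from a suitable boundary point, a convex body is the region above a graph. We use $y_0$ both to degenerate the sweep and to measure the height above that graph.

\begin{theorem}\label{thm:nash}
Let $B\subset\R^N$ be a compact convex semialgebraic set with nonempty interior. There are a simple convex polytope $P\subset\R^N$ with rational vertices and a Nash map $\psi$ on $P$ such that $\psi(P)=B$ and $\psi:\inte P\to\inte B$ is a diffeomorphism.

Consequently, every proper semialgebraic cone is the image of a convex polyhedron under a Nash map which is a diffeomorphism between the interiors.
\end{theorem}

\begin{proof}
Let $m=N-1$. Choose coordinates so that an inscribed ball touches $\partial B$ at the origin and $B\subset\{u_N\geq0\}$. Every ray with direction $(x,1)$ enters this ball. Hence
\[
f(x)=\inf\{s>0:(x,1)/s\in B\}
\]
is a finite, positive, convex semialgebraic function on $\R^m$. In particular it is continuous. The map $(x,s)\mapsto(x,1)/s$ is a diffeomorphism from $\{s>f(x)\}$ onto $\inte B$.

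Take a sweep resolving $f$, and take $k,g,F,C,\delta$ from Lemma \ref{lem:smooth}. Put $S=F+C_1y_0^\delta$ with $C_1>\max(C/\delta,\,2C+1)$. Since $t\leq y_0$ and $g\geq0$, the first two estimates in \eqref{eq:smooth} give
\[
VS>0,\qquad S\geq|F|+y_0^\delta .
\]
The third estimate then gives \eqref{eq:harnack} for $S$, so $S$ is a unit. With $x$ fixed, $W(x)^kS$ increases from $f(x)$ to $\infty$ with positive derivative as $y_0$ runs through $\R_{>0}$. Therefore
\[
\psi=\frac{(x,1)}{W(x)^k\,S}
\]
is a diffeomorphism from $\R^N_{>0}$ onto $\inte B$. Its components are bounded elements of $\A$. By Lemma \ref{lem:extend} they are Nash on a model $P$, and $\psi(P)=B$ by compactness.

For a cone, apply this to a compact base and use $(\lambda,p)\mapsto\lambda\psi(p)$ on $\R_{\geq0}\times P$.
\end{proof}

This solves the first part of Problem \ref{prob}. In particular, copositive matrices of every size and copositive forms of every degree have almost bijective Nash parametrizations.

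For a base of $\mathcal{CF}_n$ with $n\geq2$, any such polytope has at least $2^n-1$ facets. Indeed, $\psi$ maps $\partial P$ onto $\partial B$, and the image of each facet has irreducible Zariski closure. On the other hand, for each nonempty index set $I$, an open piece of the hypersurface $\det A_I=0$ lies in the boundary. It consists of the matrices whose principal block $A_I$ is positive semi-definite, with kernel spanned by a positive vector, and whose other entries are positive.

\section{Adding a Line to Make the Map Rational}

By Lemma \ref{lem:fermat}, the map $\psi$ cannot always be rational. We now find a hypersurface on which it is. Let $Q=P\times[-1,1]$, with coordinates $(p,u)$. Let $L$ be the field generated over $\R(p)$ by the components of $\psi$. It is a finite extension of $\R(p)$, so it is closed under partial derivatives.

\begin{lemma}\label{lem:hyper}
There are $\eta\in L$, Nash on $P$, and a polynomial $G(p,u)$ with the following properties.
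\begin{enumerate}
\item We have $G=(u-\eta)J$ with $J$ Nash on $Q$. The $C^1$ norms of $\eta$ and $J-1$ are as small as we wish.
\item Every $\phi\in L$ which is Nash on $P$ equals $R(p,\eta(p))$ for some function $R$ regular on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal{B}$ be the integral closure of $\R[p]$ in $L$. Its complex points form a normal variety $X$ with a finite map $\pi:X\to\C^N$. The elements of $\mathcal{B}$ are meromorphic and locally bounded near $P$, hence holomorphic there. They define a holomorphic section $\sigma$ of $\pi$ near $P$. A normal variety is locally analytically irreducible \cite[III.9]{Mumford}, so near $\sigma(P)$ the variety $X$ coincides with the image of $\sigma$. Thus $\pi$ has local degree 1 along $\sigma(P)$, and $\sigma(P)$ is open and closed in the compact set $\pi^{-1}(P)$.

Let $\chi$ be 0 on $\sigma(P)$ and 3 on the rest of $\pi^{-1}(P)$. It is continuous and invariant under conjugation. On any one fiber it is interpolated by an element of $\mathcal{B}$, which stays close to $\chi$ on nearby fibers. Combine finitely many of these elements with a partition of unity on $P$, and approximate the partition by polynomials. We obtain $\eta\in\mathcal{B}$ with $|\eta-\chi|<1/2$ on $\pi^{-1}(P)$. Now subtract a polynomial in $p$ which is $C^1$ close to $\eta\circ\sigma$. The new $\eta$ is $C^1$ small as a function on $P$, and $|\eta|>1$ on $\pi^{-1}(P)\setminus\sigma(P)$.

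Let $G_0\in\R[p][u]$ be the characteristic polynomial of $\eta$ over $\R(p)$. Its roots are the values of $\eta$ on a fiber, counted with local degree. So $G_0=(u-\eta)J_0$, where $J_0$ is Nash and has no zero on $Q$. Multiplying $G_0$ by a polynomial which is $C^1$ close to $1/J_0$ gives (1).

Since $\eta$ is a simple root of $G_0$, it generates $L$, and the hypersurface $G_0=0$ is nonsingular along the graph of $\eta$. A function $\phi$ as in (2) is rational on this hypersurface and holomorphic near the graph, so it is regular at each point of the graph. Choose finitely many representations $\phi=a_i/b_i$ whose denominators have no common zero on the graph. Then $R=\sum a_ib_i/(G_0^2+\sum b_i^2)$ works.
\end{proof}

We can now carry out the plan of Section 2.

\begin{theorem}\label{thm:line}
Let $U\subset\R^N$ be a nonempty open convex semialgebraic set. There is a regular map on $\R^{N+1}_{>0}$ which is a diffeomorphism onto $U\times\R$.
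\end{theorem}

\begin{proof}
Up to a linear change, $U$ is the product of some $\R^j$ with a set containing no line. The latter is projectively equivalent to a bounded set, and $y\mapsto y-1/y$ parametrizes $\R$. So we may assume that $U$ is bounded and $N\geq1$. Apply Theorem \ref{thm:nash} to its closure, and translate $P$ by a rational vector so that $0\in\inte P$.

Let $b$ be a common denominator of the vertices $v$ of $Q$. The moment map $y\mapsto\sum_vy^{bv}v/\sum_vy^{bv}$ is a regular diffeomorphism from $\R^{N+1}_{>0}$ onto $\inte Q$ \cite[Section 4.2]{Fulton}. So it suffices to find a regular diffeomorphism from $\inte Q$ onto $U\times\R$.

Let $r$ be the number of facets of $P$ and put $c=1/(64r)$. Take $\eta$ and $G$ from Lemma \ref{lem:hyper}. How small $\eta$ and $J-1$ must be will depend only on $P$. Put $z=u-\eta(p)$, so that $|z|\leq2$ on $Q$, and define
\[
\Theta=(1-cz^2)p,\qquad \Psi=\psi\circ\Theta,\qquad \tau=\frac{G}{\omega\,(1-u^2)} .
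\]
The function $\tau$ is regular on $\inte Q$. We will replace $\Psi$ by a regular map $\Phi$ and show that $(\Phi,\tau)$ is a diffeomorphism.

\emph{Step 1: approximating $\Psi$.} Consider the Nash functions $E$ on $Q$ whose Taylor coefficients in $z$, along $z=0$ and with $p$ fixed, all lie in $L$. They include the regular functions and the components of $\Psi$. For such an $E$, Lemma \ref{lem:hyper} gives a regular $R$ which equals $E$ on $z=0$. Then $(E-R)/G$ is again a function of the same kind. Repeating this $M$ times, we write $\Psi$ as a regular map plus $G^M$ times a Nash map. We approximate that Nash map by a polynomial map. So for all $M$ and $\varepsilon>0$ there is a map
\[
\Phi=\Psi+G^Me,\qquad \|e\|_{C^1(Q)}\leq\varepsilon,
\]
which is regular on $Q$.

For $z\neq0$, the point $\Psi$ lies in the compact subset $\psi((1-cz^2)P)$ of $U$. By \L{}ojasiewicz there are $C$ and an integer $a$ such that the ball of radius $|z|^a/C$ around $\Psi$ lies in $U$, and the first two derivatives of $\psi^{-1}$ are at most $C|z|^{-a}$ on it. Take $M=a+3$ and $\varepsilon$ small. On $z=0$ we have $\Phi=\psi(p)$, so $\Phi$ maps all of $\inte Q$ into $U$. By the chain rule,
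\[
D(\psi^{-1}\circ\Phi)=D\Theta+O(\varepsilon z^2).
\]
Hence $D\Phi$ has rank $N$. In the coordinates $(p,z)$, its kernel is spanned by
\[
T=\frac{\partial}{\partial z}+z\left(\mu p+O(\varepsilon)\right)\cdot\frac{\partial}{\partial p},\qquad \mu=\frac{2c}{1-cz^2}\in[2c,4c].
\]

\emph{Step 2: $(\Phi,\tau)$ is a local diffeomorphism.} We must show that $T\tau\neq0$. Since $G=zJ$,
\[
T\tau=\frac{J}{\omega(1-u^2)}\left[1+z\frac{TJ}{J}-z\sum_{i=1}^r\frac{T\ell_i}{\ell_i}+\frac{2zu\,Tu}{1-u^2}\right].
\]
As $\ell_i(0)>0$, for small $\varepsilon$ we have
\[
-z\frac{T\ell_i}{\ell_i}=z^2\,\frac{\mu(\ell_i(0)-\ell_i)+O(\varepsilon)}{\ell_i}\geq-\mu z^2\geq-\frac1{4r}.
\]
For small $\varepsilon$, the field $T$ is also bounded by a constant depending only on $P$. So if $\eta$ and $J-1$ were chosen small enough, then $|z\,TJ/J|\leq1/4$, and $Tu=1+T\eta$ lies in $[1/2,3/2]$. The last term in the bracket can then be negative only when $zu<0$. In that case $|z|,|u|\leq|\eta|$, and the term is at least $-1/4$. Altogether the bracket is at least $1/4$.

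\emph{Step 3: $(\Phi,\tau)$ is proper.} Let a sequence in $\inte Q$ converge to a point $(p,u)\in\partial Q$. If $z\neq0$ there, then $|\tau|\to\infty$. If $z=0$, then $|u|<1$, so $p\in\partial P$ and $\Phi\to\psi(p)\in\partial U$.

A proper local diffeomorphism into a connected manifold is a covering. Here $\inte Q$ is connected and $U\times\R$ is simply connected, so $(\Phi,\tau)$ is a diffeomorphism.
\end{proof}

For example, $\inte\mathcal{CF}_n\times\R$ has a bijective rational parametrization for every $n$. Lemma \ref{lem:fermat} shows that the factor $\R$ cannot be dropped from the theorem.

\section{Scaling to Parametrize Positive Definite Forms}

A proper cone contains no line, but its interior can still split off a factor $\R$. For a positive definite form, there is exactly one substitution $x_1\mapsto x_1+sx_2$ which removes the term $x_1^{2d-1}x_2$. The number $s$ is the free coordinate we need. We can then use scaling to clear the denominators.

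\begin{theorem}\label{thm:main}
Let $K\subset\R^N$ be a proper semialgebraic cone which has a unipotent linear automorphism other than the identity. Then some polynomial map $\R^N\to\R^N$ restricts to a diffeomorphism from $\R^N_{>0}$ onto $\inte K$.

In particular, for all $n,d\geq1$ and $N=\binom{n+2d-1}{2d}$, there is a polynomial bijection from $\R^N_{>0}$ onto the set of positive definite forms of degree $2d$ in $n$ variables.
\end{theorem}

\begin{proof}
Write the automorphism as $e^D$ with $D$ nilpotent. The set of $s$ with $e^{sD}K=K$ is a semialgebraic subgroup of $\R$ containing $\Z$, so it is all of $\R$.

Let $k\geq1$ be the largest integer with $D^k\neq0$. Choose a linear functional $\ell$, positive on $K\setminus\{0\}$, such that $\alpha=\ell\circ D^k$ is nonzero. For $v\in K$ we have
\[
\alpha(v)=k!\lim_{s\to\infty}s^{-k}\ell(e^{sD}v)\geq0,
\]
so $\alpha>0$ on $\inte K$. The functional $\beta=\ell\circ D^{k-1}$ satisfies $\beta(e^{sD}v)=\beta(v)+s\alpha(v)$. Hence each orbit in $\inte K$ crosses $\{\beta=0\}$ exactly once, and does so transversally. Put
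\[
U=\{v\in\inte K:\beta(v)=0,\ \ell(v)=1\}.
\]
This is a nonempty open convex semialgebraic subset of an affine space of dimension $N-2$. The map $(\lambda,v,s)\mapsto\lambda e^{sD}v$ is a polynomial diffeomorphism from $\R_{>0}\times U\times\R$ onto $\inte K$.

Let $(\Phi,\tau):\R^{N-1}_{>0}\to U\times\R$ be given by Theorem \ref{thm:line}. The map $e^{\tau D}\Phi$ is regular, so its components have a common denominator $q(y)$ which is positive on the orthant. The required map is
\[
(\lambda,y)\mapsto\lambda\,q(y)\,e^{\tau(y)D}\,\Phi(y).
\]

For $\mathcal{P}_{n,2d}$ with $n\geq2$, use the automorphism induced by $x_1\mapsto x_1+x_2$. For $n=1$ the cone is a ray.
\end{proof}

For $n\geq2$, the same substitution preserves several other proper semialgebraic cones of forms of degree $2d$. These include the sums of squares, the convex forms, the sums of $2d$th powers of linear forms, and the forms which are non-negative on $\R\times\R^{n-1}_{\geq0}$. So the interior of each of them has a bijective polynomial parametrization too.

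\section{Conclusion}

Positive definite forms of every even degree can be listed without repetition by one polynomial formula. Copositive forms of every degree, including those on the boundary, can be listed almost injectively by one Nash map. Unlike the Cholesky factorization or the maps of \cite{HN1,HN2}, our parametrizations come from repeated elimination and approximation. We have not bounded their degrees, and we do not claim that their inverses are rational.

The two results have different strengths. Theorem \ref{thm:nash} reaches the boundary but uses algebraic functions, while Theorem \ref{thm:main} is polynomial but covers only the interior. We do not know when both properties can be had together.

\begin{question}
For which $n$ and $d$ is the closed cone $\mathcal{P}_{n,2d}$ the image of a closed convex polyhedron under a polynomial map which is injective on the interior?
\end{question}

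\end{document}
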